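# A short proof that Kendall's τ test detects a noisy step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutour, Deledalle and Aujol showed that their rank-based homogeneity test misses a centered step in white Gaussian noise with probability $O(1/n)$. Here $2n$ is the number of pixels, and the threshold and the non-zero signal to noise ratio are fixed. We give a self-contained proof of half a page, with an explicit constant. The expectation of Kendall's score is a sum of squares, and sorting the pairs $(i,j)$ by $i+j$ modulo $n$ splits the score into $n$ sums of independent terms. No covariance is estimated and no integral is computed. For two independent sequences with the same law and independent entries, the same splitting gives an exponential bound once the expected score is large enough compared to the threshold.

**Key words.** Kendall's τ, non-parametric detection, miss-detection probability, U-statistics

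**AMS subject classifications.** 62G10, 62H35, 60E15

## 1. Introduction.

The noise level of an image can be measured on its flat regions, provided that they can be located without knowing the noise. Sutour, Deledalle and Aujol [10] locate them by splitting a block into two interlaced sequences of $n$ pixels and thresholding their Kendall's τ coefficient [7]. Their detector was later applied to Cauchy noise in [8]. Its main guarantee [10, Theorem 3.13] states that a step in Gaussian noise is mistaken for a flat region with probability $O(1/n)$. Nearly all of the work lies in bounding the variance of τ, which averages terms that are neither independent nor identically distributed.

A first way to bound this variance is to expand the square. The proof in [10, Appendices B–E] starts from four integral identities. It then treats seventeen sums, according to which indices coincide and on which side of the step they lie. We know of no other proof written for this theorem, but general arguments on U-statistics, going back to Hoeffding [3], also apply. Stepanov [9, proof of Theorem 2.3] bounds the variance of τ for independent observations with arbitrary densities, by splitting its second moment into five sums. Han and Qian [2] treat heterogeneous data through the Hoeffding decomposition. For identically distributed observations, a variance bound of order $1/n$ is already in Daniels and Kendall [1].

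A second way comes from large deviations. Hoeffding [4, Section 5] writes a U-statistic as an average of sums of independent variables, and Janson [5] develops this idea in terms of graph colorings. This is the closest antecedent of our argument. We use the classical round-robin coloring of the pairs by $i+j$ modulo $n$. We also use the fact that τ is an inner product of two vectors of signs, which underlies the Kendall kernel of Jiao and Vert [6].

The contribution of this note is to show that these two known devices reduce the theorem of [10] to a few lines. The proof quotes none of the results above. Its only tools are the additivity of the variance for independent variables, the triangle inequality and Chebyshev's inequality. Section 2 fixes the notations. Section 3 states the theorem, whose complete proof is Appendices A to C. Section 4, which is not needed for that proof, extends the argument to other noise models. Section 5 compares it with the shortest form of the first approach.

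## 2. Context and notations.

Let $X$ and $Y$ be random vectors of $\mathbb{R}^n$, $n\ge 2$. With the convention $\operatorname{sign}(0)=0$, Kendall's score is

$$
S=\sum_{1\le i<j\le n}h_{ij},\qquad h_{ij}=\operatorname{sign}(X_j-X_i)\operatorname{sign}(Y_j-Y_i). \tag{2.1}
$$

Kendall's coefficient and the associated $z$-score are

$$
\tau=\frac{2S}{n(n-1)},\qquad z=\frac{S}{s_n},\qquad\text{where}\quad s_n=\sqrt{\frac{n(n-1)(2n+5)}{18}} . \tag{2.2}
$$

Since $(n-1)(2n+5)=2n^2+3n-5$ lies between $2n^2$ and $9n^2/2$, we have

$$
n^{3/2}/3\ \le\ s_n\ \le\ n^{3/2}/2 . \tag{2.3}
$$

Given a threshold $\alpha>0$, the block is declared homogeneous when $|z|<\alpha$. We write $H_0$ for the hypothesis that the $2n$ entries of $X$ and $Y$ are independent and identically distributed. The alternative is that of [10, Definition 3.9].

**Definition 2.1.** *Let $n$ be even, $a>0$ and $\sigma>0$. Under the hypothesis $H_1$,*

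$$
X_k=a\,\mathbf 1_{k>n/2}+\varepsilon_k,\qquad Y_k=a\,\mathbf 1_{k>n/2}+\eta_k,\qquad 1\le k\le n,
$$

*where the $2n$ variables $\varepsilon_k,\eta_k$ are independent with law $\mathcal N(0,\sigma^2)$.*

Let $\phi$ be the standard normal distribution function. The signal to noise ratio enters our bounds only through

$$
\delta=2\phi\Big(\frac{a}{\sqrt2\,\sigma}\Big)-1>0, \tag{2.4}
$$

which is the expected sign of a variable with law $\mathcal N(a,2\sigma^2)$.

## 3. Detection of a step signal.

Under $H_1$, the score $S$ has an expectation of order $n^2$ and a standard deviation of order at most $n^{3/2}$. We state these two facts, then deduce the theorem.

### 3.1. Expectation and variance of the score.

**Proposition 3.1.** *If $X$ and $Y$ are independent and have the same law, then*

$$
\mathbb E[S]=\sum_{i<j}\big(\mathbb E[\operatorname{sign}(X_j-X_i)]\big)^2 . \tag{3.1}
$$

*In particular, $\mathbb E[S]=0$ under $H_0$, and $\mathbb E[S]=\delta^2n^2/4$ under $H_1$.*

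See Appendix A for the proof. Every pair contributes a square, so the contributions cannot cancel. The variance bound does not involve the signal at all.

**Proposition 3.2.** *If the couples $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent, then*

$$
\operatorname{Var}[S]\le n^3/2 . \tag{3.2}
$$

See Appendix B for the proof. Together with (2.2) and (2.3), the two propositions give, under $H_1$,

$$
\mathbb E[\tau]=\frac{n\,\delta^2}{2(n-1)},\qquad
\operatorname{Var}[\tau]\le\frac{2n}{(n-1)^2},\qquad
\frac{\delta^2\sqrt n}{2}\le\mathbb E[z]\le\frac{3\delta^2\sqrt n}{4},\qquad
\operatorname{Var}[z]\le\frac92 .
$$

This recovers Propositions 3.10 and 3.11 and Corollary 3.12 of [10].

### 3.2. Probability of miss-detection.

The next statement is [10, Theorem 3.13], with an explicit constant.

**Theorem 3.3.** *Assume $H_1$ and let $\alpha>0$. Whenever $\mathbb E[z]>\alpha$,*

$$
\mathbb P(|z|<\alpha)\ \le\ \mathbb P(z<\alpha)\ \le\ \frac{\operatorname{Var}[z]}{(\mathbb E[z]-\alpha)^2}. \tag{3.3}
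$$

*For every even $n>4\alpha^2/\delta^4$, the condition $\mathbb E[z]>\alpha$ holds and*

$$
\frac{\operatorname{Var}[z]}{(\mathbb E[z]-\alpha)^2}\ \le\ \frac{8}{(\delta^2\sqrt n-2\alpha)^2}. \tag{3.4}
$$

*Hence, for any fixed $a,\sigma,\alpha>0$, the three quantities in (3.3) are $O(1/n)$.*

See Appendix C for the proof. The condition $\mathbb E[z]>\alpha$ is not printed in the statement of [10], but it is needed in the proof given there, where Chebyshev's inequality is applied with deviation $\mathbb E[z]-\alpha$. It cannot simply be omitted: for fixed $n$ and $\alpha\to\infty$, both probabilities in (3.3) tend to $1$ while the ratio tends to $0$.

If the threshold grows with $n$, the false alarms vanish as well.

**Corollary 3.4.** *For even $n$ and $\alpha=\delta^2\sqrt n/4$,*

$$
\mathbb P(|z|\ge\alpha\mid H_0)+\mathbb P(|z|<\alpha\mid H_1)\le\frac{104}{\delta^4 n}.
$$

Indeed, under $H_0$ the two propositions give $\mathbb E[z]=0$ and $\operatorname{Var}[z]\le 9/2$. The first term is therefore at most $72/(\delta^4n)$ by Chebyshev's inequality. The second is at most $32/(\delta^4n)$ by Theorem 3.3.

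## 4. Extension to other signals and noise models.

Gaussianity and the shape of the signal serve only to evaluate the sum (3.1). Moreover, the splitting behind Proposition 3.2 controls exponential moments as well as the variance.

**Theorem 4.1.** *Let $X$ and $Y$ be independent random vectors of $\mathbb R^n$ with the same law, each with independent entries. Set*

$$
\Delta=\frac4{n^2}\sum_{i<j}\big(\mathbb E[\operatorname{sign}(X_j-X_i)]\big)^2 .
$$

*If $0<2\alpha<\Delta\sqrt n$, then*

$$
\mathbb P(z<\alpha)\le\exp\Big(-\frac{(\Delta\sqrt n-2\alpha)^2}{16}\Big). \tag{4.1}
$$

See Appendix D for the proof. The concentration step is a special case of Janson's inequality [5], which we rederive. Ties are allowed, with $z$ still normalized as in (2.2). Under $H_1$ we have $\Delta=\delta^2$, so for fixed $a,\sigma,\alpha$ the miss-detection probability is exponentially small in $n$. This agrees with the decay faster than $1/n$ observed in [10, Figure 3].

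**Example 4.2 (Steps in non-Gaussian noise).** In the setting of Theorem 4.1, let $n$ be even. Suppose that the first $n/2$ entries have the law of a real variable $L$, and the others the law of $L+A$, where $A\ge0$ is independent of $L$ and $\mathbb P(A>0)>0$. Let $W$ be the difference of two independent copies of $L$, taken independent of $A$. Since $W$ is symmetric, $\Delta=d^2$ with

$$
d=\mathbb E[\operatorname{sign}(W+A)-\operatorname{sign}(W)]\ \ge\ \mathbb P(-A<W\le0)\ \ge\ \tfrac12\,\mathbb P(|W|<A)\ >\ 0 .
$$

The last inequality holds because, for each $c>0$, the variable $L$ falls with positive probability in some open interval of length $c$. Thus (4.1) decays exponentially in $n$ when $\alpha$ and the laws of $L$ and $A$ are fixed.

A constant $A$ gives additive i.i.d. noise of any law, with no moment assumption. Poisson variables $L$ and $A$ give Poisson noise. Positive i.i.d. multiplicative noise on positive intensities reduces to the additive case by taking logarithms, which leaves $S$ unchanged.

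## 5. Discussion and conclusion.

The theorem of [10] follows from two features of the model. The two sequences are independent copies of each other, which makes the expectation a sum of squares. Disjoint pairs of indices give independent terms, which bounds the variance. The four integral identities and the case analysis of the second moment can therefore be dropped.

The expansion of the square can itself be shortened well beyond its forms in [9, 10]. Each pair of indices meets $2n-3$ pairs, itself included, so the usual count of non-zero covariances gives $\operatorname{Var}[S]\le(2n-3)n(n-1)/2$. Against this streamlined count, our gain is one of structure more than of length. The splitting involves only sums of independent variables and never examines two overlapping pairs. It also halves the constant asymptotically, and it yields the exponential bound (4.1), which a second moment alone cannot give.

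All of this relies on independence between pixels. Noise that is only uncorrelated is not covered.

## Appendix A. Proof of Proposition 3.1.

*Proof.* The two factors of $h_{ij}$ are independent and have the same law, which gives (3.1). If $X_i$ and $X_j$ are independent with the same law, then $X_j-X_i$ is symmetric and its expected sign is $0$. This covers all pairs under $H_0$. Under $H_1$ it covers all pairs except the $n^2/4$ with $i\le n/2<j$. For those, $X_j-X_i\sim\mathcal N(a,2\sigma^2)$ has expected sign $\delta$. ∎

## Appendix B. Proof of Proposition 3.2.

*Proof.* Write

$$
S=\sum_{r=1}^{n}S_r,\qquad S_r=\sum_{\substack{i<j\\ i+j\equiv r\ (\mathrm{mod}\ n)}}h_{ij}. \tag{B.1}
$$

For a given $r$, either index of a pair determines the other, so the pairs occurring in $S_r$ are disjoint. Hence $S_r$ is a sum of at most $n/2$ independent variables with values in $[-1,1]$, and $\operatorname{Var}[S_r]\le n/2$. By the triangle inequality in $L^2$,

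$$
\sqrt{\operatorname{Var}[S]}\ \le\ \sum_{r=1}^n\sqrt{\operatorname{Var}[S_r]}\ \le\ n\sqrt{n/2}. \qquad ∎
$$

## Appendix C. Proof of Theorem 3.3.

*Proof.* If $\mathbb E[z]>\alpha$, then $z<\alpha$ implies $|z-\mathbb E[z]|>\mathbb E[z]-\alpha>0$, and Chebyshev's inequality gives (3.3). By Proposition 3.1 and (2.3),

$$
s_n\,(\mathbb E[z]-\alpha)=\frac{\delta^2n^2}{4}-\alpha s_n\ \ge\ \frac{n^{3/2}}{4}\,(\delta^2\sqrt n-2\alpha), \tag{C.1}
$$

which is positive when $n>4\alpha^2/\delta^4$. By Proposition 3.2, $s_n^2\operatorname{Var}[z]\le n^3/2$. Dividing by the square of (C.1) gives (3.4). ∎

## Appendix D. Proof of Theorem 4.1.

*Proof.* We use Hoeffding's lemma [4]: if $V$ takes values in $[-1,1]$, then $\mathbb E[e^{\lambda(V-\mathbb E[V])}]\le e^{\lambda^2/2}$ for every real $\lambda$.

Each $S_r$ in (B.1) is a sum of at most $n/2$ independent such variables. By convexity of the exponential, for $\lambda>0$,

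$$
\mathbb E\big[e^{-\lambda(S-\mathbb E[S])}\big]\ \le\ \frac1n\sum_{r=1}^n\mathbb E\big[e^{-n\lambda(S_r-\mathbb E[S_r])}\big]\ \le\ e^{\lambda^2n^3/4}.
$$

For $t>0$, Markov's inequality with $\lambda=2t/n^3$ gives

$$
\mathbb P(S\le\mathbb E[S]-t)\le e^{-t^2/n^3}.
$$

Take $t=n^{3/2}(\Delta\sqrt n-2\alpha)/4>0$. By (3.1), $\mathbb E[S]=\Delta n^2/4$, so $\mathbb E[S]-t=\alpha n^{3/2}/2\ge\alpha s_n$ by (2.3). Thus $z<\alpha$ implies $S\le\mathbb E[S]-t$, and (4.1) follows. ∎
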